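\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{{\mathbb R}}
\newcommand{\oN}{{\mathbb N}}
\newcommand{\err}{f_{\min,\Delta(n,r)}-f_{\min,\Delta_n}}

\title{A short proof of the convergence rate of grid search\\ for polynomial optimization over the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum of a polynomial over the standard simplex can be approximated by its minimum over the points with denominator $r$. Two explicit $O(1/r^2)$ bounds for the error were proved in [De Klerk, E., Laurent, M., Sun, Z., Vera, J.C.: \emph{Optim. Lett.} 11(3), 597--608 (2017)]. In this note we derive both from the second derivative test, applied to the polynomial plus a penalty that vanishes on the grid. The constants also improve: in the second bound, the dependence on the degree becomes polynomial.
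\end{abstract}

\section{Introduction}

Let $f$ be a polynomial of degree at most $d$, where $d\ge1$. We are interested in its minimum $f_{\min,\Delta_n}$ over the standard simplex
\[
\Delta_n=\Big\{x\in\R^n_+:\sum_{i=1}^n x_i=1\Big\}.
\]
For an integer $r\ge1$, grid search returns the upper bound
\[
f_{\min,\Delta(n,r)}=\min_{x\in\Delta(n,r)}f(x),\qquad\text{where }\ \Delta(n,r)=\{x\in\Delta_n: rx\in\oN^n\}.
\]
Its error is often compared with the range of values $R_f=\max_{x\in\Delta_n}f(x)-f_{\min,\Delta_n}$.

The error is at most $C_dR_f/r$, with $C_d$ depending only on $d$, so that grid search is a polynomial-time approximation scheme (PTAS) in fixed degree. This is due to Bomze and De Klerk \cite{BK02} for $d=2$ and to De Klerk, Laurent and Parrilo \cite{KLP06} in general. For a fixed polynomial the convergence is faster. De Klerk, Laurent and Sun \cite{KLS} obtained the rate $O(1/r^2)$ when $f$ has a rational global minimizer, and De Klerk, Laurent, Sun and Vera \cite{KLSV} removed this assumption with the following theorem.

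\begin{theorem}[{\cite[Theorem 5]{KLSV}}]\label{old1}
Let $f=\sum_\alpha f_\alpha x^\alpha$ have degree $d$, and let $I$ be the support of a global minimizer of $f$ on $\Delta_n$. For every $r\ge1$,
\[
\err\le\frac{d(d-1)}{2r^2}\Big(1-\frac1{|I|}\Big)^2\sum_\alpha|f_\alpha|.
\]
\end{theorem}

Their second bound involves the range of values instead of the coefficients.

\begin{theorem}[{\cite[Theorem 7]{KLSV}}]\label{old2}
Let $f$ have degree $d$, and let $x^*_{\min}$ be the least positive coordinate of a global minimizer $x^*$ of $f$ on $\Delta_n$. If $0<\epsilon\le2/3$ and $r\ge d/(\epsilon x^*_{\min})$, then
\[
\err\le\frac{(1+\epsilon)\,d^d}{r^2(x^*_{\min})^2}\binom d2\binom{2d-1}{d}R_f.
\]
\end{theorem}

The simplest earlier proofs that we know of are the original ones. They round $x^*$ to a grid point in the same face by a theorem of Bomze, Gollowitzer and Y{\i}ld{\i}r{\i}m \cite{BGY}, expand $f$ around $x^*$ by Taylor's theorem, and remove the linear term by the KKT conditions. Theorem~\ref{old1} then follows from an estimate of the Hessian. Theorem~\ref{old2} takes a separate argument, with homogenization, Euler's identity, three more lemmas, and a bound on Bernstein coefficients from \cite{KLP06}. Related Taylor arguments appear in \cite[Theorem 5.1]{KLLS} for the hypercube, and in \cite[Lemma III.6]{BrK}, where one averages over nearby grid points.

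In this note we give a proof that needs no rounding theorem, no KKT conditions and no Taylor expansion. We add to $f$ a penalty of size $O(1/r^2)$ that vanishes on the grid, and observe that the second derivative test rules out a minimizer off the grid (Lemma~\ref{lem:pen}). Two choices of the weights in the penalty give Theorems~\ref{new1} and~\ref{new2}, which imply Theorems~\ref{old1} and~\ref{old2}, respectively.

The tools are borrowed from integer programming. The penalty is a periodic version of the function $\sum_ix_i(1-x_i)$, used by Raghavachari \cite{Rag} to reformulate zero-one programs as continuous ones; see \cite{GN,KR} for nonlinear objectives. Moving two fractional coordinates in opposite directions is the basic step of the pipage rounding of Ageev and Sviridenko \cite{AS}. Quadratic perturbations weighted by bounds on second derivatives are also standard in global optimization \cite{MF,Has}. What we add is the observation that these ideas give the error bounds for grid search directly.

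\subsection*{Notation}
We write $\oN=\{0,1,2,\dots\}$, $x^\alpha=x_1^{\alpha_1}\cdots x_n^{\alpha_n}$ for $\alpha\in\oN^n$, and $e_1,\dots,e_n$ for the unit vectors. The support of $x$ is $\{i:x_i\neq0\}$. The derivative in the direction $e_i-e_j$ is denoted by $D_{ij}=\partial/\partial x_i-\partial/\partial x_j$. For a polynomial $q$ we put $\|q\|=\max_{x\in\Delta_n}|q(x)|$.

\section{A preliminary result}

Let $\varphi:\R\to[0,1/4]$ be the function of period $1$ with $\varphi(t)=t(1-t)$ on $[0,1]$. It is continuous, it vanishes at the integers, and $\varphi''=-2$ everywhere else.

\begin{lemma}\label{lem:pen}
Let $f$ be a polynomial and let $w\in\R^n$ satisfy
\begin{equation}\label{eq:w}
D_{ij}^2f\le w_i+w_j\quad\text{on }\Delta_n,\quad\text{for all }i\ne j.
\end{equation}
Then, for every $r\ge1$ and every $x\in\Delta_n$,
\begin{equation}\label{eq:pen}
f_{\min,\Delta(n,r)}\le f(x)+\frac1{2r^2}\sum_{i=1}^nw_i\,\varphi(rx_i).
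\end{equation}
\end{lemma}

\begin{proof}
We may assume that \eqref{eq:w} is strict, by adding $\delta>0$ to each $w_i$ and letting $\delta\to0$ in \eqref{eq:pen}. Let $F(x)$ be the right hand side of \eqref{eq:pen}, and let $y$ minimize the continuous function $F$ on $\Delta_n$.

Suppose that $y\notin\Delta(n,r)$. The coordinates of $ry$ sum to the integer $r$, so at least two of them, say $ry_i$ and $ry_j$, are not integers. In particular $y_i,y_j>0$. Thus, for $t$ near $0$, the point $y+t(e_i-e_j)$ lies in $\Delta_n$ and $F(y+t(e_i-e_j))$ is a polynomial in $t$. Its second derivative at $t=0$ is
\[
D_{ij}^2f(y)-w_i-w_j<0,
\]
which is impossible at a minimum. Hence $y\in\Delta(n,r)$, and $f_{\min,\Delta(n,r)}\le f(y)=F(y)\le F(x)$.
\end{proof}

\section{Bounds in terms of the coefficients}

Our first choice of weights is read off from the monomials of $f$.

\begin{theorem}\label{new1}
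Let $f=\sum_\alpha f_\alpha x^\alpha$ have degree at most $d$. For every $r\ge1$,
\[
\err\le\frac{d(d-1)}{8r^2}\sum_\alpha|f_\alpha|.
\]
\end{theorem}

\begin{proof}
All monomials take values in $[0,1]$ on $\Delta_n$. So, for $i\neq j$, each monomial of $f$ satisfies there
\[
|D_{ij}^2x^\alpha|\le\alpha_i(\alpha_i-1)+2\alpha_i\alpha_j+\alpha_j(\alpha_j-1)=(\alpha_i+\alpha_j-1)(\alpha_i+\alpha_j)\le(d-1)(\alpha_i+\alpha_j).
\]
Therefore \eqref{eq:w} holds with $w_i=(d-1)\sum_\alpha\alpha_i|f_\alpha|$. These weights are nonnegative and sum to at most $d(d-1)\sum_\alpha|f_\alpha|$. Now apply \eqref{eq:pen} at a global minimizer of $f$ and use $\varphi\le1/4$.
\end{proof}

This proves Theorem~\ref{old1}: if $|I|\ge2$ then $(1-1/|I|)^2\ge1/4$, and if $|I|=1$ then the minimizer is a unit vector, which lies on the grid.

As observed in \cite{KLSV}, one may first pass to the face of $\Delta_n$ spanned by the $e_i$ with $i\in I$. This preserves the minimum and cannot decrease the grid minimum. Hence, in Theorems~\ref{old1} and~\ref{new1}, one may use the coefficients of any polynomial $g$ of degree at most $d$ in the variables $x_i$ $(i\in I)$ that agrees with $f$ on this face. Eliminating one variable by $\sum_{i\in I}x_i=1$ gives \cite[Corollary 1]{KLSV}.

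\section{Bounds in terms of the range of values}

We now apply Lemma~\ref{lem:pen} with equal weights. To choose them we use a classical inequality in one variable; see, e.g., \cite[Theorem 5.1.8]{BE}.

\begin{theorem}[Markov's inequality]\label{markov}
Every real univariate polynomial $p$ of degree at most $k$ satisfies $\max_{[0,1]}|p'|\le2k^2\max_{[0,1]}|p|$.
\end{theorem}

Applying it along segments is a standard device \cite{Wil}, which has been used for optimization on finite meshes in \cite{PV,Hil}. On the simplex it gives the following.

\begin{lemma}\label{lem:der}
If $q$ is a polynomial of degree at most $k$, then $\|D_{ij}q\|\le4k^2\|q\|$ for all $i\ne j$.
\end{lemma}

\begin{proof}
Fix $x\in\Delta_n$. Each polynomial $p_i(t)=q(x+t(e_i-x))$ satisfies $|p_i|\le\|q\|$ on $[0,1]$, so $|p_i'(0)|\le 2k^2\|q\|$ by Theorem~\ref{markov}. Finally, $D_{ij}q(x)=p_i'(0)-p_j'(0)$.
\end{proof}

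\begin{theorem}\label{new2}
Let $f$ have degree at most $d$, and let $I$ be the support of a global minimizer $x^*$ of $f$ on $\Delta_n$. For every $r\ge1$,
\[
\err\le\frac{d^2(d-1)^2\,|I|}{2r^2}\,R_f.
\]
\end{theorem}

\begin{proof}
After adding a constant to $f$, we have $\|f\|=R_f/2$. Lemma~\ref{lem:der}, applied to $f$ and then to $D_{ij}f$, gives $\|D_{ij}^2f\|\le8d^2(d-1)^2R_f$. So \eqref{eq:w} holds with $w_i=4d^2(d-1)^2R_f$. Now apply \eqref{eq:pen} at $x^*$, where $\sum_i\varphi(rx^*_i)\le|I|/4$ because $\varphi(0)=0$.
\end{proof}

This proves Theorem~\ref{old2}, without its condition on $r$, since
\[
|I|\le\frac1{x^*_{\min}}\le\frac1{(x^*_{\min})^2}\qquad\text{and}\qquad\frac{d^2(d-1)^2}2=d(d-1)\binom d2\le d^d\binom d2.
\]

Note that Markov's inequality serves only to improve the constant, and that Theorem~\ref{old2} can be reached without it. Suppose that $p$ has degree at most $k\ge1$ and $|p|\le1$ on $[0,1]$. The polynomial $u(t)=(p(t)-p(0))/t$ has degree less than $k$, so its $k$th difference $\sum_{l=0}^k(-1)^l\binom kl u(l/k)$ is zero. As $|u(l/k)|\le2k$ for $1\le l\le k$, we get $|p'(0)|=|u(0)|\le2k\,2^k$. With $k2^k$ in place of $k^2$ in Lemma~\ref{lem:der}, the factor $d^2(d-1)^2/2$ in Theorem~\ref{new2} becomes $2^{2d-1}\binom d2$. This still suffices, because $2^d\le d^d$ and $2^{d-1}\le\binom{2d-1}d$ for $d\ge2$, while the factor is zero for $d=1$.

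\section{Comparison of bounds}

The bound of Theorem~\ref{new1} equals that of Theorem~\ref{old1} for $|I|=2$, and is smaller by a factor tending to $4$ as $|I|$ grows. Its constant $1/8$ cannot be lowered. Indeed, take $f=\sum_ix_i^2$ with $n$ even, and let $r$ be an odd multiple of $n/2$. Each coordinate of a grid point $x$ is then at distance at least $1/(2r)$ from $1/n$, so that
\[
f(x)-f_{\min,\Delta_n}=\sum_{i=1}^n\Big(x_i-\frac1n\Big)^2\ge\frac n{4r^2}.
\]
Thus Theorem~\ref{new1}, with $d=2$, holds with equality.

Next, suppose that $f$ has a global minimizer in $\Delta(n,m)$. The results of \cite{KLS}, as stated in \cite[Theorems 3 and 4]{KLSV}, bound the error by $mR_f/r^2$ for quadratic $f$, and in general by
\[
\frac{m\,c_d}{r^2}R_f,\qquad\text{where }\ c_d=(d-1)(d!-1)d^{2d-1}\binom{2d-1}d.
\]
Theorem~\ref{old2} gives only the order $m^2/r^2$ here. Theorem~\ref{new2} does imply the general bound, since $|I|\le m$ and $d^2(d-1)^2/2\le c_d$. For quadratic $f$, the derivative $D_{ij}^2f$ is the constant
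\[
4\Big(f(e_i)+f(e_j)-2f\Big(\frac{e_i+e_j}2\Big)\Big)\le8R_f.
\]
Lemma~\ref{lem:pen} with $w_i=4R_f$ then improves $mR_f/r^2$ to $|I|R_f/(2r^2)$.

Finally, the same lemma yields the PTAS. Since $\varphi(t)\le t$ for $t\ge0$, we also have $\sum_i\varphi(rx_i^*)\le r$. Using this in the proof of Theorem~\ref{new2} gives
\[
\err\le\frac{2d^2(d-1)^2}{r}\,R_f.
\]
For $d=2$ this is weaker than the bound $R_f/r$ of \cite{BK02}. On the other hand, the constant is polynomial in $d$, whereas the bound in \cite[Theorem 1.3]{KLP06} contains the factor $\binom{2d-1}dd^d$.

\end{document}
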